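# The High-Count Limit of the Stopped EM Algorithm for Images with Cold Pixels and its Application to the Choice of the Iteration Number

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study the Kullback-Leibler loss of the $k$-th EM iterate as the expected count $N$ grows, for a fixed projection matrix of full column rank and a fixed image with positive projections and some zero pixels. We find limit laws on two scales, $k\asymp\sqrt N$ and $k\asymp\sqrt N\log N$. Stopping at $k\approx\sqrt N(\log N)^{3/4}$ is asymptotically no worse than maximum likelihood, sample by sample. The limiting risk is strictly smaller exactly when an explicit matrix condition holds, and the gain can be a factor of the order of the number of pixels. Under the same condition, the trace term of the REKL criterion has a peak of order $\log N$ with probability bounded away from zero.

**Keywords:** EM algorithm, Poisson noise, early stopping, Kullback-Leibler risk, emission tomography.

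**Mathematics Subject Classification:** 65F22, 62F12, 62F30.

## 1 Introduction

In emission tomography, a nonnegative image $x$ is recovered from

$$NKx+\epsilon=b, \tag{1.1}$$

where $K$ is a nonnegative $m\times n$ matrix, $N$ is the expected total count, and the entries of $b$ are independent Poisson variables with means $N(Kx)_i$. The EM algorithm (Shepp and Vardi, 1982) generates iterates $x^k$ that converge to the maximum likelihood (ML) image, and it is regularized by stopping early. Santos and De Pierro (2009) proposed choosing $k$ by minimizing a functional, REKL, that estimates up to normalization the risk

$$E\{\mathrm{KL}(NKx,NKx^k)\}. \tag{1.2}$$

In their experiments, the selected index grows from 20–23 to 33–35 when the count is multiplied by four.

We ask what happens to the curve (1.2) when the count keeps growing. Where is its minimum, and does it stay below the risk of ML? For a fixed injective $K$, one might expect the advantage of stopping to disappear. We show that it can persist when the image has *cold* pixels, that is, pixels with $x_j=0$.

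The limit law of ML at a boundary point is a Gaussian vector projected on a cone (Chernoff, 1954; Self and Liang, 1987). Mordant, Evans, Silva-Sánchez, Cossio and Lederman (2026) obtain it for mixture weights. They also compare early EM iterates with a penalized estimator at high noise, and leave open a full quantification of the effect of stopping. For the iterates themselves, there are linearized noise formulae (Barrett, Wilson and Tsui, 1994), a discrepancy principle (Resmerita, Engl and Iusem, 2007) and asymptotically unbiased risk estimates (Massa and Benvenuto, 2021). These do not give the limit of the curve (1.2), which turns out to depend nonlinearly on the noise.

Several ingredients of our answer have appeared elsewhere. Nakagawa, Takei, Hara and Watabe (2021) study $1/k$ convergence at degenerate boundary points, for the Arimoto-Blahut algorithm without noise. Iteration numbers of order $\sqrt N$ occur for EM in overspecified Gaussian mixtures (Dwivedi, Ho, Khamaru, Wainwright, Jordan and Yu, 2020). Multiplicative updates started from a vanishingly small vector can recover sparse signals (Vaškevičius, Kanade and Rebeschini, 2019), and they activate coordinates in successive jumps (Berthier, 2023; Pesme and Flammarion, 2023). The system (2.7) below is of the type found in the last two papers and in (Burger, Möller, Benning and Osher, 2013).

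Here the starting image is arbitrary, positive and fixed, and EM creates the small coordinates itself. At first, a cold pixel decays roughly like $k^{-1-\gamma_j}$, where $\gamma_j\ge0$ is computed from a quadratic program. The noise begins to drive the iteration when $k\asymp\sqrt N$. By then, the pixels with $\gamma_j>0$ lie below the noise level by a power of $N$, and they need order $\sqrt N\log N$ iterations to return. In between, EM behaves like an ML estimator that has been told that these pixels vanish.

Our goal is to prove this, for fixed $K$ of rank $n$ and fixed $x$ with $Kx>0$, and to draw the consequences for the choice of $k$. Section 2 sets up the problem and proves the basic estimates. Section 3 gives the limit laws, the comparison with ML and, under a nondegeneracy condition, the limit of the smallest risk. Section 4 treats an example and the REKL functional. Section 5 closes with the scope of the results.

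## 2 The Emission Problem and Mathematical Preliminaries

Products, quotients and logarithms of vectors are taken componentwise. We write $\mathbf 1$ for a vector of ones, $|v|_G^2=\langle v,Gv\rangle$, and
$$\mathrm{KL}(p,q)=\sum_i\big(p_i\log(p_i/q_i)-p_i+q_i\big).$$
The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

We assume throughout that $K=(a_{ij})$ has rank $n$ and that $\mu=Kx>0$. After rescaling, the columns of $K$ and the vector $x$ have sum one. Put $y=b/N$ and fix $x^0>0$. The EM iteration is

$$x^{k+1}=x^k r^k,\qquad r^k=K^t(y/Kx^k). \tag{2.1}$$

For $k\ge1$ we have $\sum_jx_j^k=\sum_iy_i$. Let $F(z)=\mathrm{KL}(y,Kz)$. If $y>0$, then $F(x^k)$ is nonincreasing and $x^k$ converges to the minimizer $x^\infty$ of $F$ over $z\ge0$ (Vardi, Shepp and Kaufman, 1985). For $1\le k\le\infty$, define the loss and the risk by

$$\ell_N(k)=N\,\mathrm{KL}(\mu,Kx^k),\qquad R_N(k)=E\{\ell_N(k)\,1_{\{b>0\}}\}. \tag{2.2}$$

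The indicator removes the exponentially unlikely event that some bin is empty. Without it, the event $b=0$ would make every risk infinite.

Let $S=\{j:x_j>0\}$ and $Z=\{j:x_j=0\}$, and suppose $Z\neq\emptyset$. Set

$$H=K^t\mathrm{diag}(\mu)^{-1}K,\qquad B=H_{ZS}H_{SS}^{-1},\qquad G=H_{ZZ}-BH_{SZ}. \tag{2.3}$$

Both $H$ and $G$ are positive definite. To a vector $\eta\in\mathbb R^m$ we associate
$$\zeta=K^t(\eta/\mu),\qquad \xi=\zeta_Z-B\zeta_S,\qquad \chi=\langle\zeta_S,H_{SS}^{-1}\zeta_S\rangle .$$
Every $\xi\in\mathbb R^Z$ arises in this way. If $\eta\sim\mathcal N(0,\mathrm{diag}(\mu))$, then $\xi\sim\mathcal N(0,G)$ and $\chi$ is chi-squared with $|S|$ degrees of freedom.

For $J\subset Z$, let $\Pi_J=\Pi_J(\xi)$ maximize $q(v)=\langle\xi,v\rangle-\frac12|v|_G^2$ over the vectors $v\ge0$ supported in $J$. Optimality along the ray through $\Pi_J$ gives

$$q(\Pi_J)=\tfrac12|\Pi_J|_G^2. \tag{2.4}$$

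The decay of the cold pixels is governed by

$$c=\Pi_Z(\mathbf 1),\qquad \gamma=Gc-\mathbf 1,\qquad T=\{j\in Z:\gamma_j=0\}. \tag{2.5}$$

The optimality conditions give $\gamma\ge0$, $\langle\gamma,c\rangle=0$ and $c\ne0$. Thus the support $T_+$ of $c$ is a nonempty subset of $T$. We call the pixels of $Z\setminus T$ *fast*. Fast pixels exist if and only if $G^{-1}\mathbf 1$ has a negative entry. We call the problem *nondegenerate* if $T_+=T$.

Two evolutions will appear as limits. The first is a Lotka-Volterra flow that enters from infinity:

$$X'=X(\xi-GX),\quad X\ge0\quad(\tau>0),\qquad \tau X(\tau)=c+O(\sqrt\tau)\quad(\tau\to0). \tag{2.6}$$

The second is a Lipschitz curve $U(s)$, $s\ge0$, with nondecreasing components, such that

$$\begin{gathered}U(0)=0,\qquad \Gamma(s):=\gamma-s\xi+GU(s)\ge0,\\ U_j\text{ is constant on every interval where }\Gamma_j>0.\end{gathered}\tag{2.7}$$

Existence of both will follow from the proof of Theorem 3.1.

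**Lemma 2.1.** Each of (2.6) and (2.7) has at most one solution.

*Proof.* A component of $X$ is either positive or identically zero. If $X_j>0$, then $(\log\tau X_j)'=-\gamma_j/\tau+O(\tau^{-1/2})$ near zero, so $\tau X_j$ does not tend to zero. Hence every solution has support $T_+$. For two solutions, restricted to $T_+$, the vector $p=\log X-\log\tilde X$ tends to zero as $\tau\to0$. Also
$$\langle p,G_{T_+T_+}^{-1}p\rangle'=-2\langle p,X-\tilde X\rangle\le0,$$
so $p=0$.

For two solutions of (2.7), we have $\langle\Gamma,U'\rangle=\langle\tilde\Gamma,\tilde U'\rangle=0$ almost everywhere. Therefore $(|U-\tilde U|_G^2)'=-2\langle\Gamma,\tilde U'\rangle-2\langle\tilde\Gamma,U'\rangle\le0$. □

The next lemma rests on an entropy inequality of the kind used in (Resmerita et al., 2007).

**Lemma 2.2.** There are $\nu_0$ and $C$ such that, if $\nu=|y-\mu|\le\nu_0$, then for $1\le k\le\infty$
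$$|x^k-x|\le C(1/k+\nu),\qquad \mathrm{KL}(\mu,Kx^k)\le C(1/k^2+\nu^2).$$
Moreover, the entries of $x_S^k$, $Kx^k$ and $r^k$ lie between $1/C$ and $C$.

*Proof.* Let $\underline a$ be the smallest positive entry of $K$. Keeping only the $i$-th term in each $r_j^{k-1}$ gives, for any $y>0$ and $k\ge1$,

$$\underline a\,y_i\le(Kx^k)_i\le\textstyle\sum_l y_l. \tag{2.8}$$

For small $\nu_0$, this bounds $Kx^k$ and $r^k$ above and below. It follows that $\mathrm{KL}(\mu,Kx^k)\asymp|x^k-x|^2$ and $F(x^k)\asymp|Kx^k-y|^2$. Since $F(x^k)$ is nonincreasing,

$$|x^k-x|\le C(|x^l-x|+\nu)\qquad(1\le l\le k). \tag{2.9}$$

Let $D_k=\mathrm{KL}(x,x^k)$. Jensen's inequality gives $\log r_j^k\ge\sum_ia_{ij}\log(y_i/(Kx^k)_i)$. So, for $k\ge1$,

$$D_k-D_{k+1}=\langle x,\log r^k\rangle\ge\mathrm{KL}(\mu,Kx^k)-\mathrm{KL}(\mu,y)\ge\kappa|x^k-x|^2-C\nu^2. \tag{2.10}$$

Summing from $k$ to $2k-1$ and using (2.9), we obtain

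$$|x^l-x|^2\le C(D_k/k+\nu^2)\qquad(l\ge2k). \tag{2.11}$$

By (2.10), $D_k\le C(1+k\nu^2)$, and hence $|x^k-x|^2\le C(1/k+\nu^2)$. After reducing $\nu_0$, this bounds $x_S^k$ from below for all $k$ beyond a fixed index. The bound on $r^k$ covers the earlier iterates.

Consequently $D_k\le C|x^k-x|$, and (2.10) gives
$$D_{k+1}\le D_k-\kappa D_k^2+C\nu^2\le\frac{k-1}{k+1}D_k+C(k^{-2}+\nu^2).$$
Multiplying by $k(k+1)$ and summing yields $D_k\le C(1/k+k\nu^2)$. Inserting this in (2.11) completes the proof. □

From now on we write
$$\sigma=N^{-1/2},\qquad \Lambda=\log(1/\sigma),\qquad k_1=\lceil1/\sigma\rceil,\qquad \varepsilon_k=1/k+\sigma .$$
Except where Poisson data are mentioned, we consider a deterministic sequence

$$y=\mu+\sigma\eta_N,\qquad \eta_N\to\eta\quad(N\to\infty). \tag{2.12}$$

The symbols $\zeta_N,\xi_N,\chi_N,q_N$ refer to $\eta_N$. Constants may depend on $K,x,x^0$ and $\sup_N|\eta_N|$, and $N$ is taken large. To eliminate the pixels of $S$, define
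$$v^k=x_Z^k\exp\big(-B\log(x_S^k/x_S)\big),\qquad X^k=v^k/\sigma .$$
By Lemma 2.2, $v^k=x_Z^k(1+O(\varepsilon_k))$ and $v^k=O(\varepsilon_k)$.

**Lemma 2.3.** Uniformly in $k\ge1$,

$$\log v^{k+1}-\log v^k=\sigma\xi_N-Gv^k+O(\varepsilon_k^2), \tag{2.13}$$
$$2\ell_N(k)=\chi_N+|X^k|_G^2+O(N\varepsilon_k^3), \tag{2.14}$$
$$N(F(x)-F(x^k))=\chi_N/2+q_N(X^k)+O(N\varepsilon_k^3). \tag{2.15}$$

The last two formulae also hold for $k=\infty$.

*Proof.* Since $K^t\mathbf 1=\mathbf 1$, Lemma 2.2 gives
$$r^k=\mathbf 1+\sigma\zeta_N-H(x^k-x)+O(\varepsilon_k^2).$$
Take logarithms and subtract $B$ times the $S$-rows from the $Z$-rows. This proves (2.13).

Now put $e^k=x_S^k-x_S+B^tx_Z^k-\sigma H_{SS}^{-1}\zeta_{N,S}$. Then $r_S^k=\mathbf 1-H_{SS}e^k+O(\varepsilon_k^2)$ and $x_Z^{k+1}-x_Z^k=O(\varepsilon_k^2)$. Hence
$$e^{k+1}=Me^k+O(\varepsilon_k^2),\qquad M=I-\mathrm{diag}(x_S)H_{SS}.$$
Because $Hx=\mathbf 1$, the nonnegative matrix $\mathrm{diag}(x_S)H_{SS}$ has column sums one. It is also similar to a positive definite matrix, so its eigenvalues lie in $(0,1]$. Thus $M$ has spectral radius less than one, and $e^k=O(\varepsilon_k^2)$. Therefore
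$$|x^k-x|_H^2=|x_Z^k|_G^2+\sigma^2\chi_N+O(\varepsilon_k^3),\qquad \langle\zeta_N,x^k-x\rangle=\langle\xi_N,x_Z^k\rangle+\sigma\chi_N+O(\varepsilon_k^2).$$
Up to errors $O(\varepsilon_k^3)$, Taylor's formula gives
$$\mathrm{KL}(\mu,Kx^k)=\tfrac12|x^k-x|_H^2,\qquad F(x)-F(x^k)=\sigma\langle\zeta_N,x^k-x\rangle-\tfrac12|x^k-x|_H^2 .$$
This proves (2.14) and (2.15). The case $k=\infty$ follows by passing to the limit. □

The last lemma uses the classical Lyapunov function for Lotka-Volterra systems (Goh, 1977).

**Lemma 2.4.** For $k\le k_1$ and $j\in T_+$, we have $x_j^k\asymp v_j^k\asymp1/k$. For $2\le k\le k_1$,

$$|kv^k-c|^2\le C\big((\log k)^{-1/2}+k\sigma\big),\qquad \log v^k=-(\mathbf 1+\gamma)\log k+O(\sqrt{\log k}). \tag{2.16}$$

*Proof.* In this range $w^k=kv^k$ is bounded, and (2.13) becomes
$$\log w^{k+1}-\log w^k=(\mathbf 1-Gw^k)/k+O(k^{-2}+\sigma).$$
Let $V_k=\mathrm{KL}(c,w^k)$. For $w\ge0$ we have $\langle w-c,\mathbf 1-Gw\rangle=-|w-c|_G^2-\langle\gamma,w\rangle$. Hence

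$$V_{k+1}\le V_k-|w^k-c|_G^2/k+C(k^{-2}+\sigma). \tag{2.17}$$

It follows that $V_k\le C$ and $\sum_{l<k_1}|w^l-c|^2/l\le C$. The first bound keeps $w_j^k$ away from zero on $T_+$, so that
$$\kappa|w^k-c|^2\le V_k\le C|w^k-c|.$$
The second provides, for large $k$, an index $l\in[\sqrt k,k)$ with $|w^l-c|^2\le C/\log k$. Summing (2.17) from $l$ to $k$ gives the first part of (2.16).

Finally, Cauchy-Schwarz gives $\sum_{l<k}v^l=c\log k+O(\sqrt{\log k})$. Summing (2.13) gives the second part. □

## 3 Main Theoretical Results

The first theorem describes the iterates for a given realization of the noise. The index $k$ may depend on $N$ and on the data.

**Theorem 3.1.** Assume that $K$ has rank $n$, $Kx>0$, $Z\ne\emptyset$, and (2.12) holds.

(a) If $k\sigma\to0$, then $\ell_N(k)\to\infty$. If also $k\to\infty$, then $\ell_N(k)\sim N\langle\mathbf 1,c\rangle/(2k^2)$ and $x_j^k=k^{-1-\gamma_j+o(1)}$ for $j\in Z$.

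(b) If $k\sigma\to\tau\in(0,\infty)$, then $\sqrt N x_Z^k\to X(\tau)$.

(c) If $k\sigma/\Lambda\to0$ and $k\sigma/\sqrt\Lambda\to\infty$, then $\sqrt N x_Z^k\to\Pi_T$. In the nondegenerate case, the second condition can be weakened to $k\sigma\to\infty$.

(d) If $k\sigma/\Lambda\to s\in(0,\infty)$ and $U$ is differentiable at $s$, then $\sqrt N x_Z^k\to U'(s)$.

(e) If $k\sigma/\Lambda\to\infty$, which includes $k=\infty$, then $\sqrt N x_Z^k\to\Pi_Z$.

In (b)–(e), if $v$ denotes the limit, then $\ell_N(k)\to\frac12(\chi+|v|_G^2)$. For points of differentiability $0<s<\tilde s$,

$$|\Pi_T|_G\le|U'(s)|_G\le|U'(\tilde s)|_G\le|\Pi_Z|_G. \tag{3.1}$$

*Proof.* By Lemma 2.4, $\ell_N(k)\ge\kappa N/k^2$ for $k\le k_1$. The rest of (a) follows from (2.14), (2.16) and $|c|_G^2=\langle\mathbf 1,c\rangle$. In the other cases it suffices, by (2.14), to find the limit of $X^k$.

For $k\sigma$ bounded away from zero, $X^k$ is bounded, and (2.13) gives

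$$\begin{aligned}\log X^{k+1}-\log X^k&=\sigma(\xi_N-GX^k)+O(\sigma^2),\\ X^{k+1}-X^k&=\sigma X^k(\xi_N-GX^k)+O(\sigma^2).\end{aligned}\tag{3.2}$$

Interpolate $X^k$ linearly as a function of $\tau=k\sigma$. These functions are bounded and uniformly Lipschitz on compact subsets of $(0,\infty)$. Every limit point solves the differential equation in (2.6). By (2.16), it also satisfies $|\tau X(\tau)-c|^2\le C\tau$ for $\tau\le1$. Lemma 2.1 now proves (b).

We prepare three facts for the remaining cases. First, by (2.15) and the monotonicity of $F(x^k)$,

$$q_N(X^l)\le q_N(X^k)+O(\sigma)\qquad(k_1\le l\le k). \tag{3.3}$$

Second, fix $p\ge0$. Concavity gives $q_N(p)-q_N(X^i)\le\langle p-X^i,\xi_N-GX^i\rangle$. Multiply by $\sigma$ and sum over $l\le i<k$. Both terms on the right telescope by (3.2). Using (3.3), we obtain, uniformly in $k_1\le l<k<\infty$,

$$q(p)-q(X^k)\le\frac{\langle p,\log X^k-\log X^l\rangle+C}{(k-l)\sigma}+o(1). \tag{3.4}$$

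Third, (2.16) and (3.2) give, for $k\ge k_1$ with $k\sigma=O(\Lambda)$,

$$\log X^k=-\gamma\Lambda+(k-k_1)\sigma\xi_N-G\sum_{k_1\le i<k}\sigma X^i+O(\sqrt\Lambda). \tag{3.5}$$

Since $X^k$ is bounded and the maximizer $\Pi_J$ is unique, we can conclude that $X^k\to\Pi_J$ once we know that $X_j^k\to0$ outside $J$ and $\liminf q(X^k)\ge q(\Pi_J)$.

In case (c), formula (3.5) shows that $X_j^k\to0$ outside $T$. Apply (3.4) with $p=\Pi_T$ and $l=k_1$. The numerator is at most $C\sqrt\Lambda$, because $\gamma$ vanishes on $T$. In the nondegenerate case it is at most $C$, by the first statement of Lemma 2.4. This proves (c).

In case (e), take $p=\Pi_Z$ and $l=k_1$. The numerator is at most $C\Lambda$, which proves (e). For $k=\infty$, first let $k\to\infty$ in (3.4).

For (d), let $U_N$ be the piecewise linear function with
$$U_N\big((k-k_1)\sigma/\Lambda\big)=\Lambda^{-1}\sum_{k_1\le i<k}\sigma X^i .$$
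These functions are uniformly Lipschitz and have nondecreasing components. Let $U$ be a locally uniform limit along a subsequence. By (3.5), $\Lambda^{-1}\log X^k\to-\Gamma(s)$ when $k\sigma/\Lambda\to s$, locally uniformly in $s$. Since $X^k$ is bounded, $\Gamma\ge0$. On compact intervals where $\Gamma_j>0$, the component $X_j^k$ tends to zero uniformly, so $U_j$ is constant. Thus $U$ solves (2.7), and by Lemma 2.1 the whole sequence converges.

Let $s>0$ be a point of differentiability, and put $J=\{j:\Gamma_j(s)=0\}$. Outside $J$ we have $U_j'(s)=0$ and $X_j^k\to0$. For $j\in J$, the function $\Gamma_j$ has a minimum at $s$, so
$$0=\Gamma_j'(s)=(GU'(s)-\xi)_j.$$
As $U'(s)\ge0$, it follows that $U'(s)=\Pi_J$. Apply (3.4) with $p=\Pi_J$ and $l\sigma/\Lambda\to s-h$, where $0<h<s$. We get
$$q(\Pi_J)-\liminf q(X^k)\le\langle\Pi_J,\Gamma(s-h)-\Gamma(s)\rangle/h .$$
As $h\to0$, the right side tends to $-\langle\Pi_J,\Gamma'(s)\rangle=0$. This proves (d).

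All the limits in (c)–(e) are of the form $\Pi_J$. So (3.1) follows from (3.3) and (2.4). □

We now return to Poisson data. For $\xi\sim\mathcal N(0,G)$, let
$$\delta_J=E|\Pi_J|_G^2,\qquad \rho(\tau)=E|X(\tau)|_G^2 .$$
The number $\delta_J\in[0,|J|]$ is the statistical dimension of the corresponding cone (Amelunxen, Lotz, McCoy and Tropp, 2014).

**Theorem 3.2.** Assume that $K$ has rank $n$, $Kx>0$ and $Z\ne\emptyset$. Let $b$ be Poisson with mean $NKx$.

(a) Put $\bar k_N=\lceil\sqrt N(\log N)^{3/4}\rceil$. Then $\ell_N(\infty)-\ell_N(\bar k_N)$ converges in distribution to the nonnegative variable $\frac12(|\Pi_Z|_G^2-|\Pi_T|_G^2)$, and

$$R_N(\bar k_N)\to\frac{|S|+\delta_T}2,\qquad R_N(\infty)\to\frac{|S|+\delta_Z}2. \tag{3.6}$$

Moreover, $\delta_T<\delta_Z$ if and only if $G^{-1}\mathbf 1$ has a negative entry.

(b) Let $k_N$ be a deterministic sequence with $R_N(k_N)-\inf_kR_N(k)\to0$. Then $\liminf k_N/\sqrt N>0$. If $G^{-1}\mathbf 1$ has a negative entry, then also $k_N=o(\sqrt N\log N)$.

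(c) In the nondegenerate case,
$$\inf_kR_N(k)\to\tfrac12\big(|S|+\inf_{\tau>0}\rho(\tau)\big),\qquad \inf_{\tau>0}\rho(\tau)\le\delta_T .$$

*Proof.* The vector $\eta_N=\sqrt N(y-\mu)$ converges in distribution to $\mathcal N(0,\mathrm{diag}(\mu))$. By Skorokhod's representation theorem, we may assume that (2.12) holds almost surely.

Uniqueness in (2.7) gives $U(s;\lambda\xi)=U(\lambda s;\xi)$ for $\lambda>0$. A Lipschitz curve is differentiable almost everywhere. Integrating in polar coordinates, we see that for each fixed $s>0$, the curve $U$ is almost surely differentiable at $s$.

Next we pass to expectations. On $\{|y-\mu|\le\nu_0\}$, Lemma 2.2 gives
$$\ell_N(k)\le C(N/k^2+|\eta_N|^2),$$
and $|\eta_N|^2$ has a bounded second moment. The complementary event has exponentially small probability. On its intersection with $\{b>0\}$, (2.8) gives $\ell_N(k)\le CN(\log N+\sum_iy_i)$, so its contribution tends to zero by Cauchy-Schwarz. The losses in (2.2) are therefore uniformly integrable when $k\sigma$ is bounded away from zero.

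In the five cases of Theorem 3.1, the limits of $2R_N(k)-|S|$ are thus

$$\infty,\qquad \rho(\tau),\qquad \delta_T,\qquad E|U'(s)|_G^2,\qquad \delta_Z, \tag{3.7}$$

the first by Fatou's lemma. Together with (3.1), this proves the convergence statements in (a).

If $G^{-1}\mathbf 1\ge0$, then $T=Z$ and $\delta_T=\delta_Z$. Otherwise, choose $j\in Z\setminus T$ and fix $s>0$. By (3.1), $|U(s)|_G\le s|U'(s)|_G$. The inequality $\Gamma_j(s)\ge0$ then gives
$$\xi_j\le\gamma_j/s+\sqrt{G_{jj}}\,|U'(s)|_G .$$
But $\Pi_T$ does not depend on $\xi_j$, so with positive probability $\xi_j>\gamma_j/s+\sqrt{G_{jj}}\,|\Pi_T|_G$. Hence

$$\delta_T<E|U'(s)|_G^2\le\delta_Z. \tag{3.8}$$

This finishes (a). For (b), compare $k_N$ with $\bar k_N$. By (3.7), no subsequence can satisfy $k_N\sigma\to0$. When $T\ne Z$, (3.8) also excludes $k_N\sigma/\Lambda\to s\in(0,\infty]$.

In the nondegenerate case, every sequence of indices has a subsequence in one of the five cases. Given $\tau_i\to\infty$, choose $N_i$ so large that $\tau_i/\log N_i\to0$ and
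$$2R_{N_i}(\lceil\tau_i\sqrt{N_i}\rceil)-|S|-\rho(\tau_i)\to0.$$
These indices fall in case (c) of Theorem 3.1, so $\rho(\tau_i)\to\delta_T$. By (3.1), the infimum of all the values in (3.7) is therefore $\inf_\tau\rho(\tau)$. This proves (c). □

The rule $\bar k_N$ uses no information about $K$, $S$ or $T$. If there are no cold pixels, the proof of (2.14) still applies and shows that $\ell_N(\bar k_N)-\ell_N(\infty)\to0$ in probability. So, for $K$ of rank $n$, the rule is asymptotically no worse than ML at every fixed image with $Kx>0$.

## 4 Application to the Choice of the Iteration Number

We first show how large the gain can be, for a point source at the edge of the field under a binomial blur. Let $m\ge n\ge3$ and $0<h<1/(n-1)$. For $0\le i<m$ and $0\le j<n$, take
$$a_{ij}=\binom{m-1}{i}p_j^i(1-p_j)^{m-1-i},\qquad p_j=\frac{1+jh}2,$$
and let $x$ be the unit vector at $j=0$. Up to diagonal scalings, $K$ is a Vandermonde matrix, so it has rank $n$. The binomial theorem gives
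$$G_{jl}=(1+jlh^2)^{m-1}-1\qquad(1\le j,l<n).$$
Since $G_{j1}>G_{11}$ for $j\ge2$, the vector $c$ has the single nonzero entry $c_1=1/G_{11}$. The problem is nondegenerate, $T=\{1\}$, and
$$X_1(\tau)=\frac{\xi_1}{G_{11}(1-e^{-\tau\xi_1})}.$$
This function decreases to $\max(\xi_1,0)/G_{11}$, so $\inf_\tau\rho(\tau)=\delta_T=1/2$. Hence the smallest risk and the risk at $\bar k_N$ both tend to $3/4$, whatever the number of pixels.

The number $\delta_Z$ is a continuous function of the correlation matrix of $G$. For $j\ne l$ we have $(1+jlh^2)^2<(1+j^2h^2)(1+l^2h^2)$, so this matrix tends to the identity as $m\to\infty$. Thus $\delta_Z\to(n-1)/2$, and the limiting ML risk approaches $(n+1)/4$. The ratio $(n+1)/3$ is of the largest possible order, since both limits in (3.6) lie in $[1/2,n/2]$.

We now turn to REKL. Santos and De Pierro (2009) add to the negative log-likelihood a Monte Carlo estimate of the trace

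$$d_k=\mathrm{Tr}\big(\mathrm{diag}(b)\,DA(k)(b)\big)=\sum_iy_i\frac{\partial\log(Kx^k)_i}{\partial y_i}, \tag{4.1}$$

where $A(k)$ maps the data to the logarithms of the fitted projections. We consider the exact trace, obtained by letting their difference step tend to zero and averaging over their random vector. Then $m\,\mathrm{REKL}(k)$ equals, up to a term independent of $k$,
$$\Psi_N(k)=N(F(x^k)-F(x))+d_k .$$

**Theorem 4.1.** Make the assumptions of Theorem 3.1.

(a) For each fixed $s>0$, we have $d_k=O(1+k\sigma)$ for $k\le s\Lambda/\sigma$. Moreover, $\Psi_N(k)\to\infty$ if $k\sigma\to0$, while $\Psi_N(k_1)=O(1)$.

(b) For almost every $\xi$ with $\Pi_T\ne\Pi_Z$, there is $\kappa>0$ with the following property. For every sufficiently small $\theta>0$ and all large $N$, there is an index $k_3$ such that
$$\kappa\le k_3\sigma/\Lambda\le1/\kappa,\qquad d_{k_3}\ge\kappa\theta\Lambda,\qquad \Psi_N(k_3)\ge\kappa\theta\Lambda,$$
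and $x_j^k\le2\theta\sigma$ for every fast pixel $j$ and all $k_1\le k\le k_3$.

*Proof.* Let $W^k$ be the derivative of $x^k$ with respect to $y$ in a fixed direction $\beta$. Put $\phi=K^t(\beta/\mu)$ and $\omega_k=1+\max_{l\le k}|W^l|$. The derivatives of $r^k$ and of $\log r^k$ in this direction both equal
$$\phi-HW^k+O(\varepsilon_k\omega_k).$$
As in Lemma 2.3, the vector $f^k=W_S^k+B^tW_Z^k-H_{SS}^{-1}\phi_S$ satisfies $f^{k+1}=Mf^k+O(\varepsilon_k\omega_k)$. Hence

$$W_S^k=H_{SS}^{-1}\phi_S-B^tW_Z^k+O(\varepsilon_k\omega_k). \tag{4.2}$$

Let $p^k=W_Z^k/x_Z^k-B(W_S^k/x_S^k)$, the derivative of $\log v^k$. Then $W_Z^k=v^kp^k+O(\varepsilon_k\omega_k)$, and
$$p^{k+1}=(I-G\,\mathrm{diag}(v^k))p^k+\phi_Z-B\phi_S+O(\varepsilon_k\omega_k).$$
For $k$ at least some fixed $k_0\ge3$, the matrix $I-G\,\mathrm{diag}(v^k)$ is nonexpansive in the norm $|\cdot|_{G^{-1}}$. Indeed, in that norm it corresponds to the symmetric matrix $I-G^{1/2}\mathrm{diag}(v^k)G^{1/2}$, whose eigenvalues lie in $[0,1]$. Define

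$$P^{k_0}=0,\qquad P^{k+1}=(I-G\,\mathrm{diag}(v^k))P^k+G. \tag{4.3}$$

Then $P^k=O(k)$. Summing the errors in the recursion for $p^k$, and writing $\varepsilon_k'=\varepsilon_k(\log k+k\sigma)$, we find

$$W_Z^k=\mathrm{diag}(v^k)P^kG^{-1}(\phi_Z-B\phi_S)+O(\varepsilon_k'\omega_k). \tag{4.4}$$

Equations (4.2) and (4.4) give $|W^k|\le C(1+k\sigma)+C\varepsilon_k'\omega_k$. Beyond a fixed index, and up to $s\Lambda/\sigma$, the coefficient $C\varepsilon_k'$ is at most $1/2$. The finitely many earlier derivatives are bounded. Therefore $\omega_k=O(1+k\sigma)$.

Since $y/Kx^k=\mathbf 1+O(\varepsilon_k)$, we have
$$d_k=\mathrm{Tr}\big((\partial x^k/\partial y)K\big)+O(\varepsilon_k(1+k\sigma)).$$
In a direction $\beta=Kz$ we have $\phi_Z-B\phi_S=Gz_Z$ and $H_{SS}^{-1}\phi_S=z_S+B^tz_Z$. Letting $z$ run over the unit vectors in (4.2) and (4.4) yields

$$d_k=|S|+\sum_{j\in Z}v_j^kP_{jj}^k+O(\varepsilon_k'(1+k\sigma)). \tag{4.5}$$

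This proves the bound on $d_k$. For $k\le k_1$, Lemma 2.4 gives $N(F(x^k)-F(x))\ge\kappa N/k^2-C$. For $k\ge k_1$, this quantity is bounded by (2.15). So (a) holds.

For (b), let $J$ be the support of $\Pi_T$, let $J'=Z\setminus J$, and put $g=\xi-G\Pi_T$. Then $g_J=0$. For almost every $\xi$ we have $g_j\ne0$ on $J'$, since each such $g_j$ is the value at $\xi$ of one of finitely many nonzero linear forms. Because $\Pi_T\ne\Pi_Z$, some $g_j$ is positive, and every such $j$ is fast. In what follows, constants do not depend on $\theta$, and $N$ is large in terms of $\theta$.

Put $k_2=\lceil\Lambda^{3/4}/\sigma\rceil$. By Theorem 3.1(c), $X^{k_2}\to\Pi_T$. Let $k_3$ be the first $k\ge k_2$ with $\sum_{j\in J'}X_j^k\ge\theta$. We have the identity
$$q(v)=q(\Pi_T)+\langle g,v\rangle-\tfrac12|v-\Pi_T|_G^2.$$
Together with (3.3), it shows that $|X^k-\Pi_T|\le C\sqrt\theta$ for $k_2\le k\le k_3$. For small $\theta$, the entries of $X_J^k$ therefore stay away from zero. For $j\in J'$, the increment of $\log X_j^k$ lies between $\sigma g_j/2$ and $2\sigma g_j$.

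The components with $g_j<0$ thus decay geometrically from $o(1)$. Those with $g_j>0$ grow geometrically from $\exp(-\gamma_j\Lambda+o(\Lambda))$, by (3.5). It follows that

$$\kappa\le k_3\sigma/\Lambda\le1/\kappa,\qquad \sum_{k_2\le k<k_3}\sigma|X_{J'}^k|=O(\theta). \tag{4.6}$$

The stated bound on the fast pixels follows from (3.5) up to $k_2$, and from the definition of $k_3$ after that.

Let $Y^k=\sigma P^k/\Lambda$. It is $o(1)$ at $k_2$ and bounded up to $k_3$, and
$$Y^{k+1}=Y^k-\sigma G\,\mathrm{diag}(X^k)Y^k+\sigma G/\Lambda .$$
The matrix $I-\sigma G_{JJ}\mathrm{diag}(X_J^k)$ contracts by a factor $1-\kappa\sigma$ in the norm $|\cdot|_{G_{JJ}^{-1}}$. So, for each column $i$, with maxima over $k_2\le k\le k_3$,

$$\max_k|Y_{Ji}^k|\le C\theta\max_k|Y_{J'i}^k|+o(1). \tag{4.7}$$

Put $Q=G_{J'J}G_{JJ}^{-1}$ and $\bar G=G_{J'J'}-QG_{JJ'}$, which is positive definite. Subtract $Q$ times the $J$-rows of the recursion from its $J'$-rows. This removes the terms containing $X_J^k$. Summing with (4.6), and using (4.7) to bound the $J$-rows by $O(\theta)$, we obtain
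$$Y_{J'J}^k=O(\theta),\qquad Y_{J'J'}^k=(k\sigma/\Lambda)\bar G+O(\theta).$$
A second application of (4.7) gives $Y_{JJ}^k=O(\theta^2)$. If $J$ is empty, only the formula for $Y_{J'J'}^k$ is needed, with $\bar G=G$. By (4.5),
$$\frac{d_{k_3}}\Lambda=\sum_{j\in Z}X_j^{k_3}Y_{jj}^{k_3}+o(1)\ge\kappa\theta\min_j\bar G_{jj}-C\theta^2 .$$
Choose $\theta$ small and decrease $\kappa$. As $\Psi_N(k_3)-d_{k_3}$ is bounded, (b) follows. □

Whenever fast pixels exist, the event $\Pi_T\ne\Pi_Z$ has positive probability, by (3.8). On this event, the trace rises to order $\log N$ although the number of pixels is fixed. The loss stays bounded for all $k\ge k_1$, so REKL does not follow it uniformly in $k$.

The peak is nevertheless useful. Suppose that the search for a minimum is abandoned once $\Psi_N$ exceeds its running minimum by a fixed amount. On this event, and for large $N$, the search cannot pass $k_3$. It therefore ends before the noise has brought any fast pixel back.

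## 5 Concluding Remarks

For a fixed injective matrix and an image with positive projections and some cold pixels, risk-optimal stopping requires at least order $\sqrt N$ iterations. If fast pixels exist, it requires $o(\sqrt N\log N)$ iterations and keeps a strict advantage over ML in the limit. The advantage comes from a selection of pixels that EM performs without a penalty or a small starting image.

The improvement is pointwise in $x$. Suppose that the true image is $x+z/\sqrt N$, with $z\ge0$ supported on the fast pixels. Theorem 3.1(c) still applies, with a shifted $\eta$, and these pixels are estimated as $o(N^{-1/2})$ however large the fixed vector $z$ is. This is the familiar price of superefficiency (Leeb and Pötscher, 2008).

The constants depend on $K$ and $x$, and we do not claim that the experiments of Santos and De Pierro (2009) lie in the asymptotic range. We have not treated rays with zero mean, or grids that are refined as $N$ grows. In the degenerate case, the range $\sqrt N\ll k=O(\sqrt{N\log N})$ is not described, which is why Theorem 3.2(c) assumes nondegeneracy. It would also be of interest to know when $\rho$ attains its infimum at a finite $\tau$.
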